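# A coding theorem for static search and the exact range of its validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly distributed $k$-element subset of an $n$-element set, $k=\lfloor n^\theta\rfloor$, is to be found with vanishing error probability by tests chosen in advance. A test returns $t(z)$, where $z$ is the size of its intersection with the unknown set and $t$ is a fixed non-constant function with finitely many values. We ask when the entropy lower bound for the number of tests is asymptotically attained. This happens for every $0<\theta<1$ if and only if $t$ is not eventually constant. If $t$ is eventually constant, and the entropy of $t(Z)$ for Poisson $Z$ is maximal at a single mean, it happens if and only if $\theta\le\theta_t$, with an explicit $\theta_t$. The lower estimate holds for all static strategies and assumes no monotonicity. In particular it covers every threshold test. For $t(z)=\min(z,h)$ we also find the asymptotic number of tests for all $\theta$.

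## 1. Introduction

We consider the following family of search problems. A non-constant function $t$ on $\{0,1,2,\dots\}$ with finitely many values is fixed. An unknown set $T$ is drawn uniformly from the $k$-element subsets of $H_n=\{1,\dots,n\}$. A test is a set $F\subset H_n$, and its result is $t(|F\cap T|)$. A static strategy of length $N$ is a sequence $S=(F_1,\dots,F_N)$ chosen in advance. Its results are denoted by $Y=(Y_1,\dots,Y_N)$.

The error probability $P_e(S)$ is the probability that some other $k$-element set gives the same results as $T$. The best decoder errs with probability between $P_e/2$ and $P_e$.

Sebő (1985) treated counting tests and disjointness tests for fixed $k$, and suggested that a general coding theorem might lie behind both. For fixed $k$ and vanishing error such a theorem is due to Malyutov (1978). We ask how far it survives when $k$ grows. Throughout, $k=\lfloor n^\theta\rfloor$ with $0<\theta<1$ fixed, $n\to\infty$, and entropies are taken with natural logarithms. Put

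$$L=\ln\binom nk=(1-\theta+o(1))\,k\ln n,\qquad C_k=\max_{0\le p\le1}H\big(t(\mathrm{Bin}(k,p))\big).$$

The numbers $C_k$ are bounded, and bounded away from $0$ for large $k$.

The hypergeometric law for a sample of size $j$ out of $n$ is within $O(j/n)$ of the binomial law in total variation (Diaconis and Freedman, 1980). Hence

$$(1-P_e)L\le H(Y)\le\sum_aH(Y_a)\le N(C_k+o(1)).\tag{1}$$

We say that *the coding theorem holds at $\theta$* if there are strategies with $P_e\to0$ and $N=(1+o(1))L/C_k$.

Let $Z_u$ be a Poisson variable with mean $u$, and put

$$\mathcal H(u)=H(t(Z_u)),\qquad I=\{z:t(z+1)=t(z)\},\qquad \omega(u)=-u\ln P(Z_u\in I).$$

If $t$ is eventually constant, then $C_k\to C=\max_u\mathcal H(u)$.

**Theorem 1.** *The coding theorem holds at every $\theta\in(0,1)$ if and only if $t$ is not eventually constant.*

**Theorem 2.** *Let $t$ be eventually constant, and let $\mathcal H$ attain its maximum $C$ at a single point $\lambda$. Then the coding theorem holds if and only if*

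$$\theta\le\theta_t=\frac{\omega(\lambda)}{\omega(\lambda)+C}.$$

*For $\theta>\theta_t$ there is an $\eta>0$ such that, for all large $n$, every strategy of length at most $(1+\eta)L/C$ has $P_e\ge\eta$.*

For example, the threshold test of Damaschke (2006) tells whether $z\ge h$. Here $C=\ln2$, and $\lambda$ is the unique root of $P(Z_\lambda\ge h)=1/2$. For $h=1,2,3$ we get $\theta_t=0.409\ldots,\ 0.476\ldots,\ 0.522\ldots$.

The functions $\min(z,h)$ lead from disjointness tests ($h=1$) towards counting tests. They are among the semiquantitative tests of Emad and Milenkovic (2014).

**Theorem 3.** *Let $t(z)=\min(z,h)$. Let $\gamma(\theta)$ be the infimum of $\sum\nu_j$ over finite systems of positive numbers $\nu_j,u_j$ with*

$$\sum\nu_j\mathcal H(u_j)\ge1-\theta,\qquad \sum\nu_j\omega(u_j)\ge\theta .$$

*There are strategies with $P_e\to0$ and $N\le(\gamma(\theta)+o(1))k\ln n$. Every sequence of strategies with $P_e\to0$ has $N\ge(\gamma(\theta)-o(1))k\ln n$.*

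For disjointness tests, Theorems 2 and 3 are due to Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick (2020, 2021). Scarlett and Cevher (2017) gave a general framework for strategies with independent entries. Threshold tests have been studied for particular random strategies by van der Hofstad, Müller and Riddlesden (2026) and by Coja-Oghlan et al. (2026). To our knowledge, the critical exponent over all strategies was not known for any threshold $h\ge2$. Counting tests have infinitely many values and are not covered here; for them the entropy bound is known to be attained (see Feige and Lellouche, 2020).

Our upper estimates adapt the random constructions of these papers. The lower estimates in Theorems 1 and 3 adapt the argument of Aldridge (2019), Coja-Oghlan et al. (2021) and Bay, Price and Scarlett (2022). That argument finds an element which no test notices, by means of the inequality of Harris (1960): increasing events of independent variables are positively correlated.

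The main result is the lower estimate in Theorem 2. There the relevant events need not be increasing, and they can be negatively correlated. Lemma 4 replaces Harris' inequality. It shows that tests of nearly equal size with small pairwise intersections behave, on the exponential scale, as if they were positively correlated.

## 2. Proof of Theorem 1

We begin with the upper estimate. Our random strategies are symmetric in the elements, so we may fix $T$. We write 'whp' for 'with probability tending to 1'.

In a *$u$-round*, each element is put independently into one of $\lceil k/u\rceil$ cells, chosen uniformly, and all cells are tested. Given finitely many positive $\nu_j,u_j$, let $S(\nu,u)$ consist of $\lceil\nu_ju_j\ln n\rceil$ independent $u_j$-rounds for each $j$. Its length is $(\sum\nu_j+o(1))k\ln n$.

**Lemma 1.** *Fix $\delta,\eta>0$. For each of the following strategies, whp no $k$-element set $T'$ with $|T\setminus T'|\ge\delta k$ gives the same results as $T$:*

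*(a) $\lceil(1+\eta)L/C_k\rceil$ tests, each containing each element independently with the probability $p$ that attains $C_k$;*

*(b) $S(\nu,u)$, if $\sum\nu_j\mathcal H(u_j)>1-\theta$.*

**Proof.** (a) Fix $A\subset T$ with $|T\setminus A|=\ell\ge\delta k$, and condition on the placement of the elements of $T$. A given $T'$ with $T'\cap T=A$ produces the same results with probability $\exp(-\sum_a\xi_a)$. Here $e^{-\xi_a}$ is the conditional probability of the observed result of test $a$, given $|F_a\cap A|$.

The $\xi_a$ are independent and non-negative. Their second moments are bounded because $t$ has finitely many values. Moreover,

$$E\xi_a\ge(\ell/k)H(Y_a).\tag{2}$$

To see this, write $Y_a=t(X_1+\dots+X_k)$ with independent, identically distributed $X_i$. The mutual information between $X_i$ and $(Y_a,X_1,\dots,X_{i-1})$ is non-decreasing in $i$, by symmetry. These $k$ numbers sum to $H(Y_a)$, and the last $\ell$ of them sum to $E\xi_a$.

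The inequality $Ee^{-x\xi}\le\exp(-xE\xi+x^2E\xi^2/2)$, $x\ge0$, now gives a constant $c>0$ such that

$$\sum_a\xi_a\ge(1-\theta+c)\,\ell\ln n$$

except with probability $e^{-\Omega(k\ln n)}$. Whp this holds for all of the at most $2^k$ sets $A$. The number of $T'$ with $|T\setminus T'|=\ell$ is at most $2^k(en/\ell)^\ell=\exp((1-\theta+o(1))\ell\ln n)$. A union bound finishes the proof.

(b) In one round, the cell counts of a set of at most $k$ elements are independent Poisson variables conditioned on their sum. The condition has probability at least $1/(e\sqrt k)$. In both probability estimates above we may therefore use independent Poisson counts, at the cost of a factor $e^{O(\ln^2n)}$. Inequality (2) holds for Poisson $X_i$ too, and the rest is unchanged. □

**Lemma 2.** *If $\sum\nu_j\omega(u_j)>\theta$, there is a $\delta>0$ such that whp $S(\nu,u)$ separates $T$ from every $k$-element set $T'$ with $0<|T\setminus T'|\le\delta k$.*

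**Proof.** Let $w$ be the number of rounds. Call a round *sensitive* for $i\in T$ if the number of other elements of $T$ in the cell of $i$ is not in $I$. Let $X_i$ count these rounds. For small fixed $x,\eta>0$, the hypothesis gives $Ex^{X_i}\le n^{-\theta-\eta}$. By Markov's inequality there is a $c>0$ such that whp $X_i\ge cw$ for all $i\in T$.

The number of *repeats* of a set $\Delta$ is the sum, over the rounds, of $|\Delta|$ minus the number of cells that $\Delta$ meets. The expected number of sets of size $2\ell$ with at least $cw\ell/2$ repeats is at most

$$(en/2\ell)^{2\ell}\,2^{2w\ell}\,\big(O(\ell/k)\big)^{cw\ell/2}.$$

For small $\delta$ and $\ell\le\delta k$ this is at most $e^{-w\ell}$. So whp there is no such set for any $1\le\ell\le\delta k$.

Suppose that $T'$ gives the same results as $T$, with $|T\setminus T'|=\ell$, and put $\Delta=T\triangle T'$. In each of its sensitive rounds, an element of $T\setminus T'$ must share its cell with another element of $\Delta$. This gives at least $cw\ell/2$ repeats. □

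If $t$ is not eventually constant, there are arbitrarily large integers $z\notin I$. For these,

$$\omega(z)\ge zP(Z_z=z)\ge\sqrt z/e.$$

Add $S(e/\sqrt z,z)$ to the strategy of Lemma 1(a). By the two lemmas the expected error probability tends to $0$. Letting $\eta\to0$ and $z\to\infty$ slowly proves the coding theorem at every $\theta$.

**Proof of the lower estimate in Theorem 1.** Let $t$ be constant on $[h,\infty)$, and take any strategies with $N=O(k\ln n)$. The construction that follows will serve for all three theorems.

Put $\pi=k/n$ and $\lambda_a=\pi|F_a|$. Call test $a$ *ordinary* if $\lambda_a\le\ln^2n$. By Chernoff's bound, whp every other test contains more than $h$ elements of $T$.

An element is *light* if it lies in at most $\ln^5n$ ordinary tests, and *heavy* otherwise. There are $O(n/\ln^2n)$ heavy elements. Thus the set $T^*$ of heavy elements of $T$ satisfies

$$H(T^*)\le\ln(k+1)+E|T^*|\ln n=o(k).\tag{3}$$

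Let $\lambda'_a$ be $\pi$ times the number of light elements of $F_a$. Let $V_x$ be the set of ordinary tests containing $x$.

Fix $0<\eta<\min(\theta,1-\theta)$, and put $r=\lceil kn^{-\eta}\rceil$. Generate $T$ as follows. Choose $2r$ distinct random elements, the *candidates*. The first $r$ are put into $T$ and the other $r$ are left out; these are the two *kinds* of candidate. Complete $T$ by a uniform $(k-r)$-subset of the remaining elements.

A light non-candidate is *private* to the candidate $x$ if it shares an ordinary test with $x$ and with no other candidate. Call $x$ *regular* if it is light and each $a\in V_x$ has these two properties:

- $\lambda'_a\ge\ln^{-2}n$;
- all but a fraction $n^{-\eta/3}$ of the light elements of $F_a$ are private to $x$.

A given candidate is regular whp. Indeed, the chance that it is light and violates the first property is at most $N/(k\ln^2n)=o(1)$. A fixed light element shares an ordinary test with one of the other candidates with probability $O(n^{-\eta}\ln^7n)$. So the second property follows from Markov's inequality.

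A regular candidate shares no ordinary test with another candidate. The ordinary tests of all regular candidates together contain $o(n)$ elements. Up to $o(1)$ in total variation, we may therefore suppose that the non-candidates among them belong to $T$ independently, with probability $\pi'=(k-r)/(n-2r)$.

Call $x$ *hidden* if $|F_a\cap(T\setminus\{x\})|\in I$ for all $a\in V_x$. Condition on the candidates and on the membership of the non-private elements in these tests. The regular candidates are then hidden independently of one another.

**Lemma 3.** *Suppose that, for some $c>0$, whp at least $cr$ regular candidates of each kind have conditional probability at least $n^{2\eta-\theta}$ of being hidden. Then $P_e\to1$.*

**Proof.** Since $rn^{2\eta-\theta}\to\infty$, whp there are hidden regular candidates $x\in T$ and $x'\notin T$. No ordinary test contains both, so replacing $x$ by $x'$ changes no ordinary result. The other tests keep at least $h$ elements. □

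Put $\omega_h(u)=-u\ln P(Z_u\ge h)$ and $\omega_h(0)=0$. This is a bounded function. A regular $x$ is hidden if each test of $V_x$ contains $h$ private elements of $T$. By Harris' inequality, this has probability at least

$$(1-o(1))\prod_{a\in V_x}P(Z_{\lambda'_a}\ge h).$$

Here the Poisson approximation has relative error $n^{-\Omega(1)}$ in each of at most $\ln^5n$ factors.

Assign to each light $x$ the negative logarithm of this product, and to each heavy $x$ the value $0$. The average over $H_n$ is $k^{-1}\sum\omega_h(\lambda'_a)$. If it is at most $(\theta-4\eta)\ln n$, then a positive fraction of all elements have value at most $(\theta-3\eta)\ln n$, and Lemma 3 applies. Since $\eta$ is arbitrary, $P_e\to0$ implies

$$\sum_{a\text{ ordinary}}\omega_h(\lambda'_a)\ge(\theta-o(1))\,k\ln n.\tag{4}$$

Thus $N\ge(\theta-o(1))k\ln n/\max\omega_h$. For $\theta$ close to $1$ this exceeds $2L/C_k$. □

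## 3. Proof of Theorem 2

Let $\theta\le\theta_t$, and take $u=\lambda$ and $\nu=(1+\eta)(1-\theta)/C$. Lemmas 1(b) and 2 both apply. Letting $\eta\to0$ slowly gives the upper estimate.

**Proof of the lower estimate in Theorem 2.** Let $\theta>\theta_t$. If the assertion fails, then along a subsequence there are strategies with $P_e\to0$ and $N\le(1+o(1))L/C$. By (1) and (3),

$$H(Y)\ge H(Y\mid T^*)\ge NC-o(N).\tag{5}$$

We claim that there is a set $\mathcal G$ of $N-o(N)$ tests such that, uniformly,

$$\lambda_a=\lambda+o(1),\qquad\lambda'_a=\lambda+o(1),\qquad\pi|F_a\cap F_b|=o(1)\qquad(a\ne b\in\mathcal G).\tag{6}$$

We discard tests in three steps. In each, $\delta>0$ is first fixed and then tends to $0$ slowly. Positive constants $c(\delta)$ come from Poisson approximation and compactness.

First, $\mathcal H$ is continuous, vanishes at $0$ and $\infty$, and has a single maximum point. So $|\lambda_a-\lambda|>\delta$ implies $H(Y_a)\le C-c(\delta)$. By (5), this happens for $o(N)$ tests.

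For the other two steps, let $U,V,V'$ be independent Poisson variables with $EU\in[\delta,\lambda]$ and $EV=EV'=\lambda-EU$. The conditional probability $P(t(U+V)=t(h)\mid U)$ is not constant, since it equals $1$ for $U\ge h$ and has mean less than $1$. Hence $t(U+V)$ is not independent of $U$. Nor is it independent of $t(U+V')$: the events that these two equal $t(h)$ have as covariance the variance of that conditional probability.

Consequently a remaining test with $\lambda_a-\lambda'_a>\delta$ has $H(Y_a\mid T^*)\le C-c(\delta)$. There are $o(N)$ of these. Similarly, two remaining tests with $\pi|F_a\cap F_b|>\delta$ have $H(Y_a,Y_b)\le2C-c(\delta)$. A maximal system of disjoint such pairs therefore has $o(N)$ members. Discarding it proves (6).

We now need a lemma on random hypergraphs. Let $G$ and $B$ be disjoint finite sets of vertices. Take a finite family of subsets of $G\cup B$, called *edges*; different edges may coincide as sets. Each edge is taken a Poisson number of times with mean $p$, independently. The *degree* of a vertex is the number of taken edges containing it. The *mass* of a family of edges is $p$ times their number. Let $m_a$ be the mass of the edges containing $a$, and put $q=P(Z_\lambda\in I)$.

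**Lemma 4.** *Let $w\to\infty$. Suppose that $|G|\le w$, that the total mass is at most $w^{O(1)}$, and that $p\le e^{-c_0w}$ for a constant $c_0>0$. Suppose also that*

*(i) $m_a=\lambda+o(1)$, uniformly for $a\in G$;*

*(ii) the edges containing any two given vertices of $G$ have mass $o(1)$, uniformly;*

*(iii) $\sum_{a\in B}1/m_a=o(w)$.*

*Then, with probability at least $q^we^{-o(w)}$, no edge is taken twice, all degrees in $G$ belong to $I$, and all degrees in $B$ are at least $h$.*

Let us first finish the proof of the theorem. For a regular candidate $x$, let $G$ consist of the tests in $V_x\cap\mathcal G$ that contain no non-private element of $T\setminus\{x\}$. Put $B=V_x\setminus G$. Each element private to $x$ defines an edge, namely the set of tests of $V_x$ that contain it. Choose $p$ by $1-e^{-p}=\pi'$, and let an element belong to $T$ when its edge is taken. The event in Lemma 4 makes $x$ hidden.

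Conditions (i) and (ii) follow from (6). For (iii), note that $x$ is a light element of $F_a$ with probability $\lambda'_a/k$. Consider the expectation of $\sum_B1/m_a$ on the event that $x$ is regular. A test outside $\mathcal G$ contributes $O(1/k)$. A test in $\mathcal G$ contributes $o(1/k)$, since its non-private elements have mass $o(1)$. The expectation is thus $o(\ln n)$. Whp the sum is therefore $o(\ln n)$ for all but $o(r)$ regular candidates.

The average of $|V_x\cap\mathcal G|$ over $H_n$ is at most $(\lambda+o(1))N/k$. So a positive fraction of all elements satisfy

$$|V_x\cap\mathcal G|\le w:=\big(\lambda(1-\theta)/C+\eta\big)\ln n .$$

Whp, a positive fraction of the candidates of each kind are therefore regular and hidden with conditional probability at least

$$q^we^{-o(w)}=n^{-(1-\theta)\omega(\lambda)/C-\eta\ln(1/q)-o(1)}.$$

As $\theta>\theta_t$, this exceeds $n^{2\eta-\theta}$ for small $\eta$. Lemma 3 gives $P_e\to1$, a contradiction.

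It remains to prove Lemma 4. From now on, $|e|$ denotes the number of vertices of the edge $e$ **that lie in $G$**. Let $D$ denote relative entropy, and put $\varphi(x)=x\ln x-x+1$. Then $D(\mathrm{Po}(\beta u)\Vert\mathrm{Po}(u))=u\varphi(\beta)$. We shall use the standard inequality

$$P(\mathcal E)\ge\exp\big(-(D(Q\Vert P)+1)/Q(\mathcal E)\big).\tag{7}$$

The next lemma steers all degrees at once. Its proof combines Doob's transform with the stepwise method of Rödl (1985) and propagation of chaos (see Sznitman, 1991).

**Lemma 5.** *Assume the hypotheses of Lemma 4, and fix $K$ and $d$. Let $P$ be the law under which the edges are taken with mean $p'\le p$. Let numbers $\beta_e\in[0,K]$ be given, with $\beta_e=0$ if $|e|>d$. For each $a$ in a set $G'\subset G$, let $\mu_a$ be a law with mean*

$$u_a=p'\sum_{e\ni a}\beta_e>0$$

*whose density with respect to $\mathrm{Po}(u_a)$ lies in $[1/K,K]$. Then there is a law $Q$ with*

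$$D(Q\Vert P)\le p'\sum_e\varphi(\beta_e)+\sum_{a\in G'}D(\mu_a\Vert\mathrm{Po}(u_a))+o(w),$$

*under which the degree of each $a\in G'$ has law within $o(1)$ of $\mu_a$ in total variation. Under $Q$ the multiplicities are dominated by independent Poisson variables of mean $O(p)$.*

**Proof.** First consider one vertex, and drop its index. Let $g$ be the density of $\mu$. For $0\le\tau\le1$ put

$$g_\tau(z)=Eg(z+Z_{(1-\tau)u}),\qquad f_\tau(z)=g_\tau(z+1)/g_\tau(z).$$

Weight the law of a Poisson process of rate $u$ on $[0,1]$ by $g$ of its final value. The resulting process jumps from $z$ at rate $uf_\tau(z)$ and ends with law $\mu$. Evaluated along this process, $f_\tau$ has mean

$$Eg(Z_u+1)=u^{-1}E[Z_ug(Z_u)]=1 .$$

The relative entropy formula for counting processes then gives $u\int_0^1E[f_\tau\ln f_\tau]\,d\tau=D(\mu\Vert\mathrm{Po}(u))$.

Replace the process by a chain with $R$ steps. In step $j$ the state $z$ increases by a Poisson variable of mean $uf^{(j)}(z)/R$. Here $f^{(j)}$ is $f_{(j-1)/R}$ divided by its mean under the current law of the chain. In particular $Ef^{(j)}=1$ exactly.

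The function $f_\tau$ lies in $[K^{-2},K^2]$ and is uniformly Lipschitz in $\tau$. So the variation distance $\epsilon_j$ between the chain after step $j$ and the process at time $j/R$ satisfies

$$\epsilon_j\le(1+O(1/R))\epsilon_{j-1}+O(R^{-2}).$$

Hence $\epsilon_j=O(1/R)$, and

$$\frac uR\sum_jE[f^{(j)}\ln f^{(j)}]=D(\mu\Vert\mathrm{Po}(u))+O(1/R).\tag{8}$$

Now define $Q$ in $R$ steps. In step $j$, given the past, take the edges independently with Poisson multiplicities of means

$$\frac{p'\beta_e}R\prod_{a\in e\cap G'}f_a ,$$

where $f_a$ is $f_a^{(j)}$ evaluated at the current degree of $a$. The domination statement is clear.

Fix $R$. We claim that, after each step, the degrees of any bounded number of distinct vertices of $G'$ are within $o(1)$ of independent copies of their chains, uniformly. Assume this before step $j$. The increment at $a$ is Poisson with mean $f_aA_a/R$, where

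$$A_a=p'\sum_{e\ni a}\beta_e\prod_{b\in e\cap G',\ b\ne a}f_b .$$

By the induction hypothesis, $EA_a=u_a+o(1)$. In $EA_a^2$, the pairs of edges sharing a second vertex of $G$ contribute $o(1)$, by (ii). For the other pairs we apply the hypothesis to at most $2d$ vertices. This gives $EA_a^2=u_a^2+o(1)$, so $A_a-u_a\to0$ in probability. By (ii) again, whp no edge containing two of the given vertices is taken. The claim follows.

For independent $f_a$ of mean $1$ we have

$$E\varphi\Big(\beta\prod_af_a\Big)=\varphi(\beta)+\beta\sum_aE[f_a\ln f_a].$$

By the claim, this holds under $Q$ up to $o(1)$ for each edge meeting $G'$. These edges have mass $O(w)$. The chain rule for relative entropy and (8) give the asserted bound, with an additional error $O(w/R)$. Let $R\to\infty$ slowly. □

**Proof of Lemma 4.** We choose a small $\eta<c_0$, then $\kappa$ small in terms of $\eta$, and then $d\ge1/\kappa$ large in terms of $\kappa$. Unless indicated by a subscript, implied constants do not depend on these three numbers.

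Split each multiplicity into independent Poisson parts with means $\kappa p$, $(1-2\kappa)p$ and $\kappa p$. We expose them in three stages. The first deals with large edges and with $B$. The second puts nearly all remaining degrees into $I$. The third repairs the exceptions. Call a vertex *full* if its degree is at least $h$. Further edges cannot spoil a full vertex.

We shall twice use the following consequence of the pigeonhole principle.

> $(*)$ Given numbers $y_a\ge0$, $a\in G$, and $0<\zeta<1$, there is an $M=\zeta^{-2j}$ with $1\le j\le\lceil1/\zeta\rceil$ such that $\zeta\le My_a<1/\zeta$ for at most $\zeta w$ vertices.

*Stage 1.* Let $s_a$ be the least $s\ge0$ such that the edges through $a$ with $|e|\le s$ have mass at least $m_a/2$. Those with $|e|\ge s_a$ then also have mass at least $m_a/2$. Call $a$ *plain* if $a\in G$ and $s_a\le d$.

Let $b_e$ be the maximum of $|e|^{3/4}\mathbf 1_{|e|>d}$ and of the numbers $m_a^{-3/2}$ with $a\in e\cap B$, $m_a\le1$. Put $y_a=p\sum_{e\ni a}b_e$ for every vertex, and choose $M$ by $(*)$ with $\zeta=\kappa$. Let $Q_1$ take the edges independently with Poisson multiplicities of means $(\kappa+Mb_e)p$. Each $b_e$ is $0$ or at least $1$. Hence the relative entropy of $Q_1$ is

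$$O_\kappa\Big(p\sum_eb_e^{6/5}\Big)=O_\kappa\Big(wd^{-1/10}+\sum_{a\in B,\ m_a\le1}m_a^{-4/5}\Big)\le\eta w .$$

Divide the vertices that are not full after this stage into three classes:

- $G_0$: the plain vertices with degree $0$ and $My_a<\kappa$;
- $X$: the other plain vertices;
- the vertices that are not plain, which we call *stubborn*.

Treating the three ranges of $My_a$ separately gives $E|X|=O(\kappa w)$ under $Q_1$.

Put $r_a=1+s_a+\ln^+(1/m_a)$. We estimate $r_aQ_1(a\text{ is stubborn})$, using that $P(Z_y<h)$ is both $O(y^{-1})$ and $O(y^{-4})$.

If $s_a>d$, then $y_a\ge m_as_a^{3/4}/2$. For $a\in G$ the product is therefore $O(d^{-2})$. For $a\in B$ with $m_a>1$ it is $O(1/m_a)$. For $a\in B$ with $m_a\le1$ we also have $y_a\ge m_a^{-1/2}$. Hence $y_a^3\ge s_a^{3/4}/2$, and the product is again $O(1/m_a)$.

If $a\in B$ and $s_a\le d$, the degree has mean at least $\kappa m_a$, and the product is $O_{\kappa,d}(1/m_a)$.

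By (iii) and Markov's inequality, with $Q_1$-probability at least $3/4$,

$$|X|=O(\kappa w),\qquad\sum_{a\text{ stubborn}}r_a=O(wd^{-2}).\tag{9}$$

Also $b_e\le w^{3/2}$. So whp no edge is taken twice and at most $w^{O(1)}$ edges are taken. By (7), all these statements hold with original probability at least $e^{-O(\eta w)}$. Fix such an outcome.

*Stage 2.* For $u>\min I$, let $J(u)$ be the infimum of $D(\mu\Vert\mathrm{Po}(u))$ over finitely supported laws $\mu$ on $I$ with mean $u$. Define $J_h(u)$ in the same way with $[h,\infty)$ in place of $I$. If $\mu$ has mean $u$, then

$$D(\mu\Vert\mathrm{Po}(v))=D(\mu\Vert\mathrm{Po}(u))+v\varphi(u/v).\tag{10}$$

Taking $v=1$ shows that $J+\varphi$ and $J_h+\varphi$ are convex. So $J$ and $J_h$ are continuous. On a compact interval, laws within $\eta$ of the infimum can be chosen with a common finite support: choose them on a fine grid and interpolate linearly.

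Put $\lambda^*=E(Z_\lambda\mid Z_\lambda\in I)$ and $\rho=\lambda^*/\lambda$. Apply (10) to truncations of the conditional law of $Z_\lambda$. This gives

$$J(\lambda^*)+\lambda\varphi(\rho)\le\ln(1/q).\tag{11}$$

The same argument, for $Z_v$ conditioned on $Z_v\ge h$, shows that $J(u)\le J_h(u)\to0$ as $u\to\infty$.

We apply Lemma 5 with $p'=(1-2\kappa)p$ and $G'=G_0\cup X$. Let $x_a$ be the mass of the edges through $a$ that meet $X$ and have $|e|\le d$. Choose $M'$ by $(*)$ for these numbers, with $\zeta=\eta$. Put

$$\beta_e=\begin{cases}1,&|e|=0,\\ \rho+M'\mathbf 1_{e\cap X\ne\emptyset},&1\le|e|\le d,\\0,&|e|>d.\end{cases}$$

The edges meeting $G$ have mass at most $(\lambda+o(1))w$. Those meeting $X$ have mass $O(\kappa w)$, and those with $|e|>d$ have mass $O(w/d)$. Since $M'$ is bounded in terms of $\eta$,

$$p'\sum_e\varphi(\beta_e)\le(\lambda\varphi(\rho)+\eta)w.\tag{12}$$

At a vertex of $G_0$ the edges with $|e|>d$ have mass at most $\kappa$. Hence there

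$$u_a=\lambda^*+O(\kappa)+(1-2\kappa)M'x_a .$$

At a vertex of $X$ we have $x_a\ge m_a/2$, and so $M'x_a\ge1/\eta$.

If $M'x_a\ge1/\eta$, choose $\mu_a$ nearly optimal for $J_h(u_a)$. Otherwise $a\in G_0$, and we choose it nearly optimal for $J(u_a)$. Let $\epsilon$ stand for quantities that tend to $0$ with $\eta$. The relative entropy of $\mu_a$ is

- at most $J(\lambda^*)+\epsilon$ if $M'x_a<\eta$;
- at most $\epsilon$ if $M'x_a\ge1/\eta$;
- $O(1)$ for the at most $\eta w$ other vertices.

Replace $\mu_a$ by $(1-d^{-2})\mu_a+d^{-2}\mathrm{Po}(u_a)$. This keeps the mean and does not increase the relative entropy. The densities are now bounded above and below by constants, so Lemma 5 applies. By (11) and (12), it gives a law $Q_2$ with relative entropy at most $(\ln(1/q)+\epsilon)w$.

Let $W$ be the set of vertices of $G'$ whose degree after two stages is not in $I$. Under $Q_2$ we have $E|W|\le(d^{-2}+o(1))w$. Hence, with $Q_2$-probability at least $1-d^{-1/2}-o(1)$,

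$$|W|\le wd^{-3/2},\tag{13}$$

no edge has been taken twice in the two stages together, and at most $w^{O(1)}$ edges have been taken. By (7), this has original probability at least $q^we^{-\epsilon w}$. Fix such an outcome.

*Stage 3.* We look for a small set $A\subset G$ containing $W$, such that the repairs can be made without touching $G\setminus A$. For $A\subset G$, let $m_a(A)$ be the mass of the edges $e\ni a$ with $e\cap G\subset A\cup\{a\}$.

Let $A_0$ contain each vertex of $G$ independently with probability $\sigma=d^{-2}$. For a plain $a$, the contribution to $m_a(A_0)$ of the edges with $|e|\le d$ has mean at least $\sigma^dm_a/2$. Its variance is $o(1)$, by (ii). Call a plain vertex *free* if $m_a(A_0)\ge\sigma^d\lambda/4$. Each plain vertex is thus free whp. Let $U$ consist of the stubborn vertices and the plain vertices that are not free.

For every vertex $a$, choose independently a uniform edge $e_a$ among the edges through $a$ with $|e|\le s_a$. Put

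$$A_a=A_0\cup(e_a\cap G),\qquad \xi_a=\ln^+\frac{\sigma^{s_a}m_a}{2m_a(A_a)} .$$

We use the planting argument of Achlioptas and Coja-Oghlan (2008). The law of $A_a$ has, at a set $A$, density at most $2\sigma^{-s_a}m_a(A)/m_a$ with respect to the law of $A_0$. A law gives probability at most $x$ to the set where its density is at most $x$. Hence $P(\xi_a>y)\le e^{-y}$ for $y\ge0$.

Use (9) for the stubborn vertices, and the Cauchy–Schwarz inequality for the vertices that are not free. We obtain

$$E\sum_{a\in U}(r_a+\xi_a)=O(wd^{-2}).$$

Fix choices for which both this sum and $|A_0|$ are $O(wd^{-2})$. Put

$$A=A_0\cup W\cup\bigcup_{a\in U}(e_a\cap G).$$

Then $U\cap G\subset A$, and $|A|=O(wd^{-3/2})$ by (13).

Let $A^*$ be the set of vertices of $A\cup U$ that were not full after Stage 1. Each is free or belongs to $U$. Therefore

$$\sum_{a\in A^*}\Big(1+\ln^+\frac1{\kappa m_a(A)}\Big)\le O(d\ln d)\,|A|+O(\ln d)\sum_{a\in U}(r_a+\xi_a)\le\eta w.\tag{14}$$

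Require that the third stage take no edge meeting $G\setminus A$, no edge used before, and no edge twice. This has probability at least $e^{-O(\kappa w)}$. Under this condition the permitted edges are taken independently, each with probability $\kappa p/(1+\kappa p)$.

For $a\in A^*$, (14) shows that $m_a(A)$ counts at least $e^{(c_0-\eta)w}$ edges. All but $w^{O(1)}$ of them are permitted. So $a$ receives $h$ new edges with probability at least $c\min(1,\kappa m_a(A))^h$, where $c>0$ depends only on $h$. By Harris' inequality and (14), all of $A^*$ becomes full with probability at least $e^{-O(\eta w)}$.

Now every vertex of $A\cup B$ is full. A vertex of $G\setminus A$ either was full after Stage 1, or lies in $G'\setminus W$ and received no edge in Stage 3. The required event has thus occurred. Multiplying the three probabilities gives $q^we^{-\epsilon w}$, and $\eta$ was arbitrary. This proves Lemma 4, and with it Theorem 2. □

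## 4. Proof of Theorem 3

The upper estimate follows from Lemmas 1(b) and 2, after multiplying a nearly optimal system $\nu$ by $1+\eta$.

For the lower estimate we may suppose that $N=O(k\ln n)$. Here $I=[h,\infty)$, so $\omega=\omega_h$, and (4) is one of the two constraints in the definition of $\gamma$.

The result $Y_a$ is determined by $T^*$ and by the value of $t$ at the number of light elements of $F_a\cap T$. Thus $H(Y_a\mid T^*)\le\mathcal H(\lambda'_a)+o(1)$ for ordinary tests. The other tests have entropy $o(1)$. By (1) and (3),

$$\sum_{a\text{ ordinary}}\mathcal H(\lambda'_a)\ge(1-\theta-o(1))\,k\ln n .$$

For the ordinary tests with $\lambda'_a>0$, take $u_a=\lambda'_a$ and $\nu_a=(1+o(1))/(k\ln n)$. These satisfy both constraints. Hence $N\ge(\gamma(\theta)-o(1))k\ln n$. □

## 5. Comments

For threshold tests, Theorem 2 locates the point where static search becomes longer than sequential search by a constant factor. Sequentially, a binary search finds an initial segment of $H_n$ with exactly $h-1$ elements of $T$. Adding this segment to a test turns it into a disjointness test on the rest of $H_n$. The method of Hwang (1972) then finds the other elements, and $h-1$ of them serve in the same way to search the segment. So $(1+o(1))\log_2\binom nk$ sequential tests suffice for every $\theta$. Static strategies match this exactly when $\theta\le\theta_t$.

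If $\mathcal H$ has several maximum points, Lemmas 1 and 2 give the coding theorem up to the largest of the corresponding values of $\theta_t$. We do not determine the critical exponent in that case. Uniqueness was used to obtain (6), and to give the single multiplier $\rho$ to nearly all small edges.

Except for $t(z)=\min(z,h)$, we have not found the asymptotic length for $\theta>\theta_t$. In that range strategies with large intersections are no longer excluded by entropy. Finally, the results concern vanishing error probability, and they do not provide efficient decoding.
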